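# The Sharp Threshold for Structure Learning in Gaussian Graphical Models from Indirect Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many linear sensors are needed to learn the graph of a Gaussian vector $X\in\mathbb R^p$ from $n$ readings of $Y=AX+W$. The Gaussian sensing matrix $A\in\mathbb R^{d\times p}$ is shared by all readings, and the noise has variance $\sigma^2$. For well-conditioned models with maximum degree $k=p^{o(1)}$ and normalized edge strength at least $\beta$, we show that the optimal error probability jumps from one to zero at

$$
d_*^2=kp\,\max\left\{1+\frac{2\log p}{\log(1+\rho)},\ \frac{(2+\sqrt2)^2\log p}{\rho}\right\},\qquad \rho=\frac{nkp\beta^2}{(p+\sigma^2)^2}.
$$

All constants are exact. The result holds for polynomial sample sizes with $d_*=o(p)$, when weak edges are allowed or $\rho\to\infty$. It needs no irrepresentable condition, and the estimator runs in polynomial time when $d\ge p^{1/2+c}$. Zhang, Abdi and Fekri required $d=\Omega(p^{0.8})$ and $n=\Omega(p^{0.8}\log^3p)$. For bounded degree and noise and $\beta=p^{-o(1)}$, we show that $n=d=p^{2/3+o(1)}$ suffices. With $n=p^{1+\alpha}$ samples, the necessary and sufficient number of sensors is $(1+o(1))\sqrt{(1+2/\alpha)kp}$.

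## 1 Introduction

The conditional independence graph of a Gaussian vector is the off-diagonal support of its precision matrix $\Theta=\Sigma^{-1}$. Learning this graph from direct samples is well understood (Ravikumar et al., 2011; Cai et al., 2011). When the coordinates are expensive to measure individually, one may instead record a few noisy linear combinations of them.

Zhang, Abdi and Fekri (2022) studied this problem for a fixed Gaussian sensing matrix. Their main theorem shows that the graph can be recovered even when both the number of sensors $d$ and the number of samples $n$ are below $p$. It gives a sufficient condition and no converse. We locate the boundary between possible and impossible recovery, up to a factor $1+o(1)$ in $d$.

### 1.1 Related Works

**Learning from sketches.** Zhang et al. back-project the sample covariance and apply the graphical lasso under an irrepresentable condition. Dasarathy et al. (2013) recover a sparse *covariance* matrix from $A\Sigma A^\top$ with roughly $\sqrt{kp}\log p$ specially distributed sensors. Dasarathy et al. (2017) study the sample cost of testing from such sketches. Azizyan et al. (2018) draw a new projection for every sample.

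Vayer et al. (2023) estimate a sparse precision matrix with edge set $E$ from $O((p+|E|)\log p)$ rank-one measurements of the sample covariance. This saves memory, but it uses more than $p$ linear functionals of each sample. None of these works gives a sharp threshold for graph recovery.

**Thresholds in linear models.** Both terms of our formula have counterparts in sparse regression. Capacity terms of the form $\log(1+\rho)$ appear in Wainwright (2009), Scarlett and Cevher (2017) and Reeves et al. (2019). The sum of two square roots behind $2+\sqrt2$ appears in Genovese et al. (2012) and Butucea et al. (2018). From this literature we take the idea of grouping wrong supports by the true coordinates they miss. The cap and volume arguments go back to Shannon (1959).

Those results do not apply directly. Here about $d^2/2$ measurements are generated by only $d$ random vectors, and they depend nonlinearly on the sparse parameter. Even a Wishart matrix is close in total variation to a Gaussian matrix only when $p\gg d^3$ (Bubeck et al., 2016), whereas we need $p\approx d^2$.

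**Estimation tools.** We use a variant of CLIME (Cai et al., 2011), the one-step correction of Janková and van de Geer (2015), and cross-fitting (see Chernozhukov et al., 2018).

### 1.2 Contributions

- We give an estimator that recovers the signed graph with $(1+\varepsilon)d_*$ sensors. We also prove that every estimator fails, with probability tending to one, with $(1-\varepsilon)d_*$ sensors.
- We cover the range $d\asymp\sqrt{kp}$, where no logarithmic factor is available, and find the exact exponent of the sample size there.
- We prove that quadratic sketches of matrices with a flat spectrum obey the same small-ball and spherical-cap upper bounds, to exponential order, as independent Gaussian measurements (Lemma 6). This gives the exact constant in the capacity term.

## 2 Problem Formulation

Collect the samples as columns:

$$Y=AX+W\in\mathbb R^{d\times n}.$$

The columns of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. The entries of $A$ and $W$ are i.i.d. $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, respectively. The three matrices are independent, and the learner sees $(A,Y)$. As in Zhang et al., the variances $\Sigma_{ii}$ equal one.

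**Definition 1.** The class $\mathcal G$ consists of the correlation matrices $\Sigma$ with spectrum in $[1/M,M]$ whose graph $E$ has maximum degree at most $k$ and satisfies

$$|\Theta_{ij}|\ge\beta\|\Theta\|^2\qquad\text{for all }\{i,j\}\in E .$$

The factor $\|\Theta\|^2\in[1,M^2]$ converts the scale of $\Theta$ to that of $\Sigma$. Edges may be much stronger than this minimum. The parameters $k,\beta,M,\sigma$ are known. The minimax error is

$$\mathrm{err}(d)=\inf_{\hat E}\sup_{\Sigma\in\mathcal G}\mathbb P(\hat E\ne E).$$

It is nonincreasing in $d$, because sensors can be discarded.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Put

$$\ell=\log p,\qquad s=\frac{kp}2,\qquad \bar p=p+\sigma^2,\qquad \nu=\frac{\bar p}{\sqrt n},\qquad \rho=\frac{2s\beta^2}{\nu^2},$$

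$$d_1^2=2s\Big(1+\frac{2\ell}{\log(1+\rho)}\Big),\qquad d_2=(2+\sqrt2)\frac{\nu\sqrt\ell}{\beta},\qquad d_*=\max\{d_1,d_2\}.$$

Limits are taken as $p\to\infty$. "Whp" means with probability $1-o(1)$, uniformly over $\mathcal G$. Constants $c,C$ may change between lines and depend only on quantities held fixed.

## 3 Graph Recovery at the Threshold

### 3.1 Estimator Design Intuition

Split the sensors into $L$ blocks of $m=d/L$ rows, with $L$ a large constant. For blocks $a\ne b$ and a preliminary estimate $\Sigma'$, called a *pilot*, define

$$
\mathcal R_{ab}(\Sigma')=\tfrac1nY_{[a]}Y_{[b]}^\top-A_{[a]}\Sigma'A_{[b]}^\top,\qquad
\mathrm{Cor}_{ab}(\Sigma')=\Sigma'+m^{-2}A_{[a]}^\top\mathcal R_{ab}(\Sigma')A_{[b]}.
$$

The error of $\mathrm{Cor}_{ab}(\Sigma')$ consists of sampling noise and interference from $\Sigma-\Sigma'$. An accurate pilot, computed without blocks $a$ and $b$, makes the interference negligible.

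The threshold $d_1$ is the cost of finding such a pilot. The threshold $d_2$ is the cost of separating every edge from the sampling noise. Each task may need almost all the sensors, so we leave out two blocks at a time and average the corrections.

We also use a sparse inversion routine $\mathrm{Inv}(S)$. For each $j$, it minimizes $\|Sx-e_j\|_\infty$ over $\|x\|_1\le M\sqrt{k+1}$ and keeps the $k+1$ entries of largest modulus as column $j$. It then symmetrizes by keeping, from each transposed pair, the entry of smaller modulus.

**Algorithm 1.** Fix $\kappa\in(0,10^{-3}]$, an integer $T$, a radius $R\ge\nu$ and a large constant $C_1$. Set

$$\delta=C_1R\sqrt\ell/m,\qquad \delta_t=\max\{p^{-\kappa t/2},\delta\},\qquad L'=L-2-2T,\qquad N=\tbinom{L'}2m^2 .$$

*Stage I.* For each pair $\{a,b\}$, reserve $T$ disjoint pairs among the other blocks. Call the remaining $L'$ blocks the search blocks. Start from $\tilde\Sigma_0=0$. For $t=0,\dots,T$, compute $\Sigma_t$ by one of two rules.

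- **Fast fit**, if $d\ge p^{1/2+\kappa}$. Clip the eigenvalues of $\mathrm{Inv}(\tilde\Sigma_t)$ to $[1/M,M]$ and invert.
- **Search fit**, otherwise. Choose $\Sigma'\in\mathcal G$ with the fewest edges subject to
$$\|\Sigma'-\tilde\Sigma_t\|_\infty\le\delta_t,\qquad \sum_{a'<b'}\|\mathcal R_{a'b'}(\Sigma')\|_F^2\le(1+1/\ell)^2\nu^2N. \tag{1}$$
The sum runs over the search blocks. Return $I$ if no model is feasible.

If $t<T$, obtain $\tilde\Sigma_{t+1}$ by applying $\mathrm{Cor}$ to $\Sigma_t$ with the next reserved pair. Put $\Sigma^{(ab)}=\Sigma^{(ba)}=\Sigma_T$.

*Stage II.* Compute
$$\tilde\Sigma=\frac1{L(L-1)}\sum_{a\ne b}\mathrm{Cor}_{ab}(\Sigma^{(ab)}),\qquad \check\Theta=\mathrm{Inv}(\tilde\Sigma),\qquad \hat\Theta=2\check\Theta-\check\Theta\tilde\Sigma\check\Theta.$$

*Output.* Return the pairs $i\ne j$ with $|\hat\Theta_{ij}|>(2-\sqrt2)\beta\|\check\Theta\|^2$, together with the signs of $\hat\Theta_{ij}$.

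The values of $T$, $L$ and $R$ are specified in Appendix A.

### 3.2 Properties of the Graphical Structure Estimator

**Assumption 1.** The constants $M\ge2$ and $\alpha_0>0$ are fixed, and

$$1\le k=p^{o(1)},\qquad n\le p^{\alpha_0},\qquad d_*=o(p),\qquad k^3\beta\le1/100.$$

In addition, either $k^3\beta\to0$ or $\rho\to\infty$.

Most of the work goes into the accuracy of the pilots.

**Lemma 1.** *Under Assumption 1, fix $\varepsilon>0$ and let $(1+\varepsilon)d_*\le d=o(p)$. Then whp, for all $a\ne b$,*

$$\|\Sigma^{(ab)}-\Sigma\|_F=o\big(d\beta/\sqrt\ell\big),\qquad \|\Sigma^{(ab)}-\Sigma\|=O(k^2\beta).$$

**Theorem 1.** *Under Assumption 1, the following hold for every fixed $\varepsilon\in(0,1)$.*

*(a) If $d\ge(1+\varepsilon)d_*$, then $\mathrm{err}(d)\to0$, and the signs of all edges are recovered as well. If also $d\ge p^{1/2+c}$ for a fixed $c>0$, this is achieved in polynomial time.*

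*(b) If $d\le(1-\varepsilon)d_*$, then $\mathrm{err}(d)\to1$.*

### 3.3 Discussions

The two branches meet asymptotically where $\rho/\log(1+\rho)=3+2\sqrt2$, that is, at $\rho\approx16.8$. In the examples below, $k$ is fixed, $\sigma^2=o(p)$ and $\beta=p^{-o(1)}$.

**Minimum sample size $n$.** For weak edges and $\sqrt{kp\log p}\ll d\ll p$, the critical sample size is

$$n=\big(6+4\sqrt2+o(1)\big)\frac{p^2\log p}{d^2\beta^2}.$$

At $d=p^{0.8}$ this is $p^{0.4+o(1)}$, compared with $p^{0.8}\log^3p$ in Zhang et al. The smallest possible value of $\max\{n,d\}$ is $p^{2/3+o(1)}$.

**Minimum projection dimension $d$.** If $n=p^{1+\alpha}$ with $\alpha>0$, then $\rho\to\infty$, so $\beta$ may be constant. The threshold is

$$d_*=(1+o(1))\sqrt{(1+2/\alpha)\,kp}.$$

Equivalently, $\sqrt{\lambda kp}$ sensors with $\lambda>1$ require exactly $p^{(\lambda+1)/(\lambda-1)+o(1)}$ samples. For $\lambda\le1$, no polynomial number of samples suffices.

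**Scope.** When $\beta$ is constant and $\rho$ is bounded, we do not determine the exact constant. Since $\mathcal G$ grows as $\beta$ decreases, applying Theorem 1 with a slowly vanishing $\beta$ still gives recovery whenever $d/d_*\to\infty$. The threshold is a worst-case one, attained by models close to the identity, and particular models may be easier.

## 4 Conclusions

Two obstructions govern graph recovery from a fixed Gaussian sensing matrix. The sketch must have enough capacity to describe the graph and its weights, and the weakest edge must stand above the largest noise fluctuation. Recovery becomes possible as soon as both are removed.

Our estimator uses exhaustive search when $d=p^{1/2+o(1)}$, and we do not know whether that part of the boundary can be reached efficiently. We have not treated polynomially growing degrees or the nonparanormal model.

## Appendix A. Analysis of the Pilot Covariance Estimator

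Facts (F1)–(F5) are listed in Appendix D.

### A.1 Notations

Write $W=\sigma\Xi$ with $\Xi$ standard Gaussian. Then $B=[A,\Xi]$ is standard Gaussian and $Y=BZ$, where $Z=\binom{X}{\sigma I_n}$. We pad $p$-dimensional vectors and matrices with zeros and set

$$H_0=ZZ^\top/n-\Sigma.$$

Let $B_a$ be the row blocks of $B$, and put $P_a=B_a^\top B_a/m$. For $D=\Sigma-\Sigma'$ we have $\mathcal R_{ab}(\Sigma')=B_a(H_0+D)B_b^\top$. On the first $p$ coordinates,

$$\mathrm{Cor}_{ab}(\Sigma')-\Sigma=P_aH_0P_b+(P_aDP_b-D). \tag{2}$$

Number the search blocks $1,\dots,L'$ and define $\mathcal AH=(B_bHB_a^\top)_{a<b\le L'}\in\mathbb R^N$. The sum in (1) equals $\|\mathcal A(H_0+D)\|^2$. A symmetric matrix $H$ is *flat* if $\|H\|\le p^{-0.44}\|H\|_F$.

Since $d_2=o(p)$, we have $n\gg\ell$. Take $T=\lceil2\alpha_0/\kappa\rceil$. Because $\delta\ge n^{-1/2}$, this gives $\delta_T=\delta$. For Lemma 1, choose $L$ so large that

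$$2N\ge(1+\varepsilon)d_*^2,\qquad (1-1/L)\,d\ge(1+\varepsilon/2)d_*. \tag{3}$$

By passing to subsequences, we may assume that the same fit is used for all $p$, and that $\rho$ is bounded or tends to infinity. In Appendices A and B we condition on an $X$ satisfying Lemma 2 below.

### A.2 Main Structure

We first prove a coarse bound for the search. It is used again in the converse.

**Proposition 1.** *Let $d<p^{1/2+\kappa}$ and $n\ge p^{0.9}$. Restrict the search to a fixed family $\mathcal H$ of graphs of degree at most $k$ that contains $E$. Suppose that, for a constant $c>0$,*

$$N\ge(1+c)s,\qquad (N-s)\log\frac R{32\nu}\ge\log|\mathcal H|+cs\ell. \tag{4}$$

*Then whp $\Sigma$ is feasible in every round, $\|\Sigma_T-\Sigma\|_F\le R$, and $\|\Sigma_T-\Sigma\|_\infty\le2\delta$.*

*Proof.* Note that $d\ge\sqrt p$ and $\log|\mathcal H|\le s\log(ep^2/2s)\le s\ell+s$. By Lemma 2 and (F3), whp $\Sigma$ satisfies the second constraint in (1).

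**Stage I: excluding distant models.** Fix $t$ and consider the deterministic set

$$\mathcal G_t=\{\Sigma'\in\mathcal G:\ \|\Sigma'-\Sigma\|_\infty\le2\delta_t,\ \text{the graph of }\Sigma'\text{ is in }\mathcal H\}.$$

Choose one representative of $\mathcal G_t$ in each cell of Lemma 5 that it meets. If a member of $\mathcal G_t$ satisfies (1), then its representative $\Sigma'=\Sigma-D$ *passes*, meaning that

$$\|\mathcal A(H_0+D)\|\le(1+C/\ell)\,\nu\sqrt N. \tag{5}$$

Put $R_t=\max\{R,p^{0.45}\delta_t\}$. Consider a representative with $r\le\|D\|_F\le2r$, where $r\ge R_t/2$. Then $\|H_0+D\|_F\ge r/2$. Lemmas 2 and 4 give $\|H_0+D\|\le Ck^2p^{-0.45}r$, so $H_0+D$ is flat. By Lemma 6(i), the representative passes with probability at most $(8\nu/r)^{N'}+Ce^{-d^2\ell^2}$.

There are $e^{O(s\ell)}$ cells in total, so the second term is negligible in a union bound. By Lemma 5, the first terms, summed over $r=2^iR_t/2$ with $i\ge0$, contribute at most

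$$2|\mathcal H|\,e^{o(N+s\ell)}\,(16\nu/R)^{N'-s}.$$

This tends to zero by (4), since $N'-s=(1-o(1))(N-s)$. Hence whp, for all $t\le T$, every member of $\mathcal G_t$ that satisfies (1) lies within Frobenius distance $R_t$ of $\Sigma$.

**Stage II: induction over rounds.** We claim that $\|\tilde\Sigma_t-\Sigma\|_\infty\le\delta_t$. This holds at $t=0$.

If it holds at $t$, then $\Sigma$ is feasible and $\Sigma_t\in\mathcal G_t$. Thus $\|\Sigma_t-\Sigma\|_F\le R_t$ and $\|\Sigma_t-\Sigma\|\le Ck^2\delta_t$. The next reserved pair is independent of $\Sigma_t$. So (2) and Lemma 3 give, whp,

$$
\|\tilde\Sigma_{t+1}-\Sigma\|_\infty\le C\sqrt\ell\Big(\frac{\nu+\|\Sigma_t-\Sigma\|_F}m+\frac{k^2\delta_t}{\sqrt m}\Big)\le\frac\delta2+\frac{p^{-\kappa/2}\delta_t}2\le\delta_{t+1}. \tag{6}
$$

Finally, $p^{0.45}\delta\le R$, so $R_T=R$. ∎

**Proof of Lemma 1.** There are boundedly many pilots, so it suffices to treat one. We use throughout that $\nu\le d\beta/\sqrt\ell$, which follows from $d\ge d_2$.

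**Case 1: the fast fit.** Take $R=\nu$. If $\|\tilde\Sigma_t-\Sigma\|_\infty\le\delta_t$, then Lemma 4 and Weyl's inequality give $\|\Sigma_t-\Sigma\|\le Ck^2\delta_t$. Hence $\|\Sigma_t-\Sigma\|_F\le Ck^2\sqrt p\,\delta_t$. Since $d\ge p^{1/2+\kappa}$, inequality (6) remains valid.

At $t=T$, the operator norm error is $O(k^2\beta)$. The Frobenius error is $O(k^2\nu\sqrt{p\ell}/d)=o(\nu)$.

In the remaining cases the search runs over all graphs of degree at most $k$. The condition $n\ge p^{0.9}$ holds because $p/\sqrt n\le d\le p^{0.501}$. By (3),

$$N\ge(1+\varepsilon)s,\qquad (N-s)\log(1+\rho)\ge2(1+\varepsilon)s\ell. \tag{7}$$

**Case 2: the search fit with $\rho\to\infty$.** Take $R=\nu\sqrt\rho/\log\rho$. Then $\log(R/32\nu)=(\frac12-o(1))\log(1+\rho)$, so (7) implies (4). Moreover,

$$R^2=\frac{2s\beta^2}{\log^2\rho}=o\Big(\frac{d_1^2\beta^2}\ell\Big).$$

Proposition 1 and Lemma 4 give both bounds.

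**Case 3: the search fit with $\rho$ bounded.** Here $k^3\beta\to0$ and $s\ell=O(N)$. Take $R=32(2+\rho)\nu$. Again (7) implies (4), and $\delta=O(\beta)$. This gives the operator norm bound and $\|\Sigma_T-\Sigma\|_F=O(\nu)$. We must improve the latter to $o(\nu)$.

The search minimizes the number of edges, and $\Sigma$ is feasible. It is therefore enough to consider representatives $\Sigma'=\Sigma-D$ of $\mathcal G_T$ with $\|D\|_F\le2R$ and at most $|E|$ edges.

Let $F\subseteq E$ be the set of true edges that such a model misses, and put $j=|F|$. The model has at most $j$ false edges. By Lemma 5, the number of representatives with a given $j$ is at most

$$2^s\sum_{i\le j}\binom{\binom p2}{i}\,e^{o(N)}\le e^{j\ell+o(N)}. \tag{8}$$

Put $\Delta=\Theta'-\Theta$ and $H=H_0+D$. By Lemma 4, $\|\Delta\|=O(k^2\beta)=o(1)$. Since $\Theta D\Theta'=\Delta$,

$$\|\Theta D\Theta-\Delta\|_F=\|\Theta D\Delta\|_F=o(\nu). \tag{9}$$

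If a matrix $J$ has $O(kp)$ nonzero entries, Lemma 2 gives

$$|\langle H_0,\Sigma J\Sigma\rangle|+|\langle H_0,\Theta J\Theta\rangle|\le C\sqrt{kp\ell/n}\,\|J\|_F=o(\nu)\|J\|_F. \tag{10}$$

By (9) and (10), $\langle H_0,D\rangle=o(\nu^2)$. Hence $\|H\|_F^2=\nu^2+\|D\|_F^2+o(\nu^2)$. Also, $H$ is flat, because $\|D\|\le Ck^2\delta\le p^{-0.49}\nu$.

Fix $\eta>0$. We show that whp no representative with $\|D\|_F\ge\eta\nu$ passes.

*Few missed edges.* By Lemma 6(ii), each such representative passes with probability at most $e^{-2c_\eta N}$, for some $c_\eta>0$. By (8), this excludes all those with $j\ell\le c_\eta N$.

*Many missed edges.* Let $j\ell>c_\eta N$. Let $S_F$ be the symmetric matrix equal to $\operatorname{sign}\Theta$ on $F$ and zero elsewhere. Define

$$Q=-\frac{\Theta S_F\Theta}{\|\Theta S_F\Theta\|_F},\qquad \lambda=\beta\sqrt{2j},\qquad H_F=H_0+\lambda Q.$$

The matrix $H_F$ depends on the representative only through $F$. It is flat, since $\|\lambda Q\|\le Ck\beta\le C\nu\sqrt{k/p}$ and, by (10), $\|H_F\|_F^2=\nu^2+\lambda^2+o(\nu^2)$.

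Because $\Theta'$ vanishes on $F$, we have $-\langle\Delta,S_F\rangle\ge2j\beta\|\Theta\|^2$. Also,

$$M^{-2}\sqrt{2j}\le\|\Theta S_F\Theta\|_F\le\|\Theta\|^2\sqrt{2j}.$$

So (9) gives $\langle D,Q\rangle\ge\lambda-o(\nu)$, and therefore

$$\frac{\langle H,H_F\rangle}{\|H_F\|_F}\ge(1-o(1))\sqrt{\nu^2+\lambda^2}=(1-o(1))\,\nu\sqrt{1+\rho j/s}.$$

There are at most $2^s=e^{O(N/\ell)}$ sets $F$. Thus whp all the events $\mathcal T(H_F/\|H_F\|_F)$ of Lemma 6(iii) occur. The probability that they occur and a given representative passes is at most

$$(1+\rho j/s)^{-N/2}e^{o(N)}\le(1+\rho)^{-jN/(2s)}e^{o(N)}\le e^{-(1+\varepsilon)j\ell+o(N)}.$$

Here we used the concavity of the logarithm and (7). By (8), the union bound is at most $e^{-\varepsilon c_\eta N+o(N)}\to0$.

Since $\eta$ was arbitrary and cells have Frobenius diameter $o(\nu)$, the lemma follows. ∎

### A.3 Supporting Lemmas

**Lemma 2.** *Whp, $\|H_0\|_F=(1+O(p^{-1/3}))\nu$ and $\|H_0\|\le C\nu(p^{-1/2}+n^{-1/2})$. Moreover, for all columns $u,v$ of $I$, $\Sigma$ or $\Theta$,*

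$$|u^\top H_0v|\le C\sqrt{\ell/n},\qquad\|H_0u\|\le C\nu/\sqrt p.$$

*Proof.* The blocks of $H_0$ are $XX^\top/n-\Sigma$, $\sigma X/n$ and its transpose, and $\sigma^2I_n/n$. Their expected squared Frobenius norms sum to $(\bar p^2+\|\Sigma\|_F^2)/n$. Concentration follows from (F3) for the first block and from (F1) for $\|X\|_F^2$.

By (F2), $\|X\|\le C\sqrt{p+n}$ and $\|H_0\|\le C(\sqrt{\bar p/n}+\bar p/n)$. The bilinear bound follows from (F1) and a union bound.

For $n\ge\bar p$, the last claim follows from the operator norm bound. For $n<\bar p$, use $\|H_0u\|\le\|Z\|\|X^\top u\|/n+C\le C\sqrt{\bar p/n}$. ∎

**Lemma 3.** *Fix a symmetric $H$, unit vectors $u,v$ and blocks $a\ne b$. With probability $1-O(p^{-10})$,*

$$|u^\top(P_aHP_b-H)v|\le C\sqrt\ell\Big(\frac{\|Hu\|+\|Hv\|}{\sqrt m}+\frac{\|H\|_F+\sqrt\ell\,\|H\|}m\Big).$$

*The right side is at most $C\sqrt\ell(\|H\|/\sqrt m+\|H\|_F/m)$. With Lemma 2, the first bound also gives $|(P_aH_0P_b)_{ij}|\le C\nu\sqrt\ell/m$ for $i,j\le p$.*

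*Proof.* By rotation invariance, $P_au=\xi u+\sqrt{\xi/m}\,g$. Here $\xi=\|B_au\|^2/m$, and $g\sim\mathcal N(0,I-uu^\top)$ is independent of $\xi$. Independently, $P_bv=\xi'v+\sqrt{\xi'/m}\,g'$.

With the stated probability, $|\xi-1|$ and $|\xi'-1|$ are at most $C\sqrt{\ell/m}$, and $\|Hg'\|\le\|H\|_F+C\sqrt\ell\|H\|$. Expand the product and apply the Gaussian tail bound to $g^\top Hv$, to $u^\top Hg'$ and, given $g'$, to $g^\top Hg'$. ∎

**Lemma 4.** *Suppose that either $\Theta'=\Sigma'^{-1}$ with $\Sigma'\in\mathcal G$, or $\Theta'=\mathrm{Inv}(\Sigma')$ with $\Sigma'$ arbitrary. Then $\Delta=\Theta'-\Theta$ has at most $2k+2$ nonzero entries per column, and*

$$\|\Delta\|_\infty\le Ck\|\Sigma'-\Sigma\|_\infty,\qquad\|\Delta\|\le Ck^2\|\Sigma'-\Sigma\|_\infty.$$

*In the first case, also $\|\Sigma'-\Sigma\|\le Ck^2\|\Sigma'-\Sigma\|_\infty$.*

*Proof.* The columns of a precision matrix from $\mathcal G$ have $\ell_1$ norm at most $M\sqrt{k+1}$. The first case follows from $\Delta=\Theta(\Sigma-\Sigma')\Theta'$.

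In the second case, $\Theta e_j$ is feasible for the $j$th program. So its solution satisfies $\|\Sigma x-e_j\|_\infty\le2M\sqrt{k+1}\|\Sigma'-\Sigma\|_\infty$. Multiplying by $\Theta$ gives the entrywise bound for $x$. Truncation at most doubles this error, and symmetrization does not increase it. ∎

For a positive definite correlation matrix $S$, let $\iota(S)$ be $S^{-1}$ rescaled symmetrically to unit diagonal. The map $\iota$ is an involution. On matrices with spectrum in a fixed compact subset of $(0,\infty)$, it is Lipschitz in both the operator and Frobenius norms, as inversion and diagonal rescaling are.

A model $\Sigma'\in\mathcal G$ is thus described by its graph and at most $s$ *weights*, the entries of $\iota(\Sigma')$ on its edges. A *cell* consists of the models with a given graph whose weights lie in a given grid cube of side $w=\nu/(dk\ell^3)$.

**Lemma 5.** *Let $N\ge s$. There are $e^{O(s\ell)}$ cells, each of Frobenius diameter $o(\nu)$. For $r\ge\nu$, at most $(r/\nu)^se^{o(N+s\ell)}$ cells with a given graph contain a model within Frobenius distance $2r$ of $\Sigma$. Whp, all $\Sigma',\Sigma''$ in a common cell satisfy*

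$$\|\mathcal A(\Sigma'-\Sigma'')\|\le C\nu\sqrt N/\ell.$$

*Proof.* The total count follows from $w\ge p^{-O(1)}$. A difference within a cell is traceless, with operator norm at most $Ckw$ and Frobenius norm at most $Ckw\sqrt p=o(\nu)$.

By a volume comparison, the local count is at most

$$\Big(C+\frac{Cr}{w\sqrt s}\Big)^s\le\Big(\frac r\nu\Big)^s\Big(\frac{Cdk\ell^3}{\sqrt s}\Big)^s.$$

The last factor is $e^{o(N+s\ell)}$, because $k=p^{o(1)}$ and $s\log(d/\sqrt s)\le d\sqrt s\le(d^2+s\ell)/\sqrt\ell$.

For the final claim, subdivide the cells into cubes of side $w/p^3$ and pick one model from each nonempty part. Apply the Frobenius bound in (F2) to the $e^{O(s\ell)}$ differences of chosen models lying in a common cell. Whp, each has a sketch of norm at most

$$C(d\ell\sqrt p+d^2\ell^2)kw\le Cd\nu/\ell.$$

Passing to arbitrary models adds at most $C\|A\|^2kw\sqrt p/p^3$. This is negligible, since $\|A\|^2\le Cp$ whp. ∎

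**Lemma 6.** *Let $\sqrt p\le d\le p^{0.501}$. There is an integer $N'=(1-o(1))N$ such that the following hold uniformly over fixed flat matrices $H,H_1$ of unit Frobenius norm.*

*(i) For all $x>0$, $\ \mathbb P(\|\mathcal AH\|\le x\sqrt N)\le(2x)^{N'}+Ce^{-d^2\ell^2}$.*

*(ii) For fixed $\eta\in(0,1)$, $\ \mathbb P(\|\mathcal AH\|\le(1-\eta)\sqrt N)\le e^{-\eta^2N/3}$.*

*(iii) There is an event $\mathcal T(H_1)$, not depending on $H$, of probability at least $1-e^{-N/\sqrt\ell}$, with the following property. If $\gamma=\langle H,H_1\rangle>0$ and $x$ is bounded away from zero, then*

$$\mathbb P\big(\mathcal T(H_1),\ \|\mathcal AH\|\le x\sqrt N\big)\le(x/\gamma)^Ne^{o(N)}.$$

*Proof.* **Stage I: a Gaussian coupling.** Put $H_2=H$ and let $\Gamma$ be the Gram matrix of $H_1,H_2$. Let $B_{<b}$ consist of the first $h_b=(b-1)m$ search rows. Then $\mathcal AH_i$ consists of the matrices

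$$U_{b,i}=B_bH_iB_{<b}^\top,\qquad 2\le b\le L'.$$

Given $B_{<b}$, the rows of $[U_{b,1},U_{b,2}]$ are i.i.d. centered Gaussian with covariance blocks $B_{<b}H_iH_jB_{<b}^\top$. Flatness gives $\|H_iH_j\|_F\le p^{-0.44}$ and $\|H_iH_j\|\le p^{-0.88}$. By (F2), outside an event of probability $Ce^{-d^2\ell^2}$,

$$\|B_{<b}H_iH_jB_{<b}^\top-\Gamma_{ij}I\|_F\le p^{0.14}\qquad\text{for all }b,i,j. \tag{11}$$

Set $h_0=4\lceil p^{0.4}\rceil$. Choose $O_b\in\mathbb R^{h_b\times(h_b-h_0)}$ as a function of $B_{<b}$. Its columns are orthonormal, and orthogonal to the top $h_0/4$ right singular vectors of each of the four matrices in (11). On the event (11), the conditional row covariance $C_b$ of $[U_{b,1}O_b,U_{b,2}O_b]$ satisfies

$$\|C_b-\Gamma\otimes I\|\le p^{-0.05}.$$

Using auxiliary randomness if $C_b$ is singular, write

$$[U_{b,1}O_b,U_{b,2}O_b]=G_bC_b^{1/2},$$

where $G_b$ is standard Gaussian given everything exposed before block $b$. The matrices $G_b$ are therefore independent. Put $N'=\sum_bm(h_b-h_0)=(1-o(1))N$.

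**Stage II: parts (i) and (ii).** Run the same construction with the single matrix $H$. Outside the exceptional event, $C_b\succeq(1-p^{-0.05})I$. So $\|\mathcal AH\|\ge(1-o(1))\|g\|$ for a standard Gaussian $g\in\mathbb R^{N'}$. Now apply (F4).

**Stage III: the event $\mathcal T(H_1)$.** Let $\phi(U)$ be the Frobenius distance from $U$ to the matrices of rank at most $h_0$. Define

$$\mathcal T(H_1)=\big\{\phi(U_{b,1})\ge(1-\ell^{-1/5})\sqrt{mh_b}\ \text{ for all }b\big\}.$$

Run the construction with $H_1$ alone. Outside its exceptional event,

$$\phi(U_{b,1})\ge\phi(U_{b,1}O_b)\ge(1-p^{-0.05})\phi(G_b).$$

The function $\phi$ is 1-Lipschitz, and

$$\mathbb E\phi(G_b)\ge\mathbb E\|G_b\|_F-\sqrt{h_0}\,\mathbb E\|G_b\|\ge(1-Cp^{-0.05})\sqrt{mh_b}.$$

Gaussian concentration bounds the failure probability by $Ce^{-cN\ell^{-2/5}}\le e^{-N/\sqrt\ell}$.

**Stage IV: part (iii).** Return to the construction with two matrices. For positive semidefinite $S,S'$ one has $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$. Also, $\sum_b\|G_b\|_F^2\le Cd^2\ell^2$ except with probability $e^{-d^2\ell^2}$.

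Outside these exceptional events, the stacked matrices $(U_{b,1}O_b)_b$ and $(U_{b,2}O_b)_b$ are therefore within $o(\sqrt N)$ of

$$g_1\qquad\text{and}\qquad\gamma g_1+\sqrt{1-\gamma^2}\,g_2,$$

where $g_1,g_2$ are independent standard Gaussian vectors in $\mathbb R^{N'}$.

Whatever $O_b$ is, $\|U_{b,1}O_b\|_F\ge\phi(U_{b,1})$. So on $\mathcal T(H_1)$ we have $\|g_1\|\ge(1-o(1))\sqrt N$. If also $\|\mathcal AH\|\le x\sqrt N$, then the sine of the angle between $g_1$ and $g_2$ is at most $(1+o(1))x/\gamma$. By (F4), this has probability at most $(x/\gamma)^Ne^{o(N)}$. The exceptional probabilities are absorbed because $x/\gamma$ is bounded away from zero. ∎

## Appendix B. Proof of Theorem 1(a)

Discard sensors, and decrease $\varepsilon$ slightly, so that $d=o(p)$ and $L$ divides $d$. If initially $d\ge p^{1/2+c}$, take $\kappa<c$ and keep at least $p^{1/2+\kappa}$ sensors. The algorithm then uses only linear programs and matrix decompositions, so it runs in polynomial time.

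**Stage I: linearization.** By (2), $\tilde\Sigma-\Sigma=V+V'$ on the first $p$ coordinates, where

$$V=\frac1{L(L-1)}\sum_{a\ne b}P_aH_0P_b$$

and $V'$ averages the interference terms. Each $\Sigma^{(ab)}$ is independent of $(B_a,B_b)$. So by Lemmas 1 and 3, whp $|u^\top V'v|=o(\beta)$ for all columns $u,v$ of $I$ or $\Theta$.

Put $\delta'=\|\tilde\Sigma-\Sigma\|_\infty$. Lemma 3 gives $\delta'\le C\beta d_2/d+o(\beta)$. This is $O(\beta)$, and it is $o(\beta)$ if $\rho\to\infty$. Under either alternative in Assumption 1, $k^3\delta'^2=o(\beta)$ and $k^2\delta'=o(1)$.

With $\Delta=\check\Theta-\Theta$, we have the identity

$$\hat\Theta=\Theta-\Delta\Sigma\Delta-\check\Theta(\tilde\Sigma-\Sigma)\check\Theta.$$

By Lemma 4, the columns of $\Delta$ have squared Euclidean norm at most $Ck^3\delta'^2$ and $\ell_1$ norm at most $Ck^2\delta'$. Hence

$$\|\hat\Theta-\Theta+\Theta V\Theta\|_\infty=o(\beta),\qquad\|\check\Theta\|=(1+o(1))\|\Theta\|. \tag{12}$$

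**Stage II: the noise, with its exact constant.** Fix $i\ne j$. Let $u=\Theta e_i$ and $v=\Theta e_j$, and let $\Pi$ project onto their span. Put $H'=(I-\Pi)H_0(I-\Pi)$.

By Lemma 2, $\|H_0-H'\|_F\le C\nu/\sqrt p$. By Lemma 3, whp for all pairs, replacing $H_0$ with $H'$ changes $u^\top Vv$ by at most

$$C\sqrt{\ell/n}+C\nu\sqrt{\ell/(pm)}=o(\nu\sqrt\ell/d).$$

After this replacement, $u^\top Vv$ becomes

$$\frac L{(L-1)d^2}\,\langle J,BH'B^\top\rangle,$$

where $J$ is $\frac12B(uv^\top+vu^\top)B^\top$ with its diagonal blocks set to zero. The matrix $J$ is traceless. It depends only on $B\Pi$, which is independent of $BH'B^\top$. Whp, for all pairs,

$$\|J\|_F\le\|B\Pi\|^2\,\|\Theta\|^2/\sqrt2\le(1+o(1))\,d\,\|\Theta\|^2/\sqrt2.$$

Apply (F1) conditionally to $J\otimes H'$, and note that $\sqrt\ell\,\|H'\|=o(\nu)$. For $x\asymp\ell$, apart from the common exceptional events above,

$$|(\Theta V\Theta)_{ij}|\le(1+o(1))\frac L{L-1}\,\frac{\nu\sqrt{2x}}d\,\|\Theta\|^2$$

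fails with probability at most $2e^{-x}$.

**Stage III: thresholding.** Take $x=2\ell+\sqrt\ell$ for non-edges. Take $x=\log s+\sqrt\ell=(1+o(1))\ell$ for edges. By (3) and (12), whp

$$
|\hat\Theta_{ij}-\Theta_{ij}|\le\frac{1+o(1)}{1+\varepsilon/2}\,\beta\|\Theta\|^2\times
\begin{cases}2-\sqrt2,&\{i,j\}\notin E,\\ \sqrt2-1,&\{i,j\}\in E.\end{cases}
$$

The two constants sum to one. So the output rule rejects every non-edge and accepts every edge with its correct sign. ∎

## Appendix C. Proof of Theorem 1(b)

By monotonicity we may take $d=\lfloor(1-\varepsilon)d_*\rfloor$, and we may decrease $\varepsilon$. Along subsequences, either $d_*=d_1$ or $d_*=d_2$.

Put $\beta'=\beta(1+20k\beta)$. Let $G$ be symmetric and supported on the edges of a graph of degree at most $k$, with nonzero moduli in $[\beta',2\beta']$. Then $g=\|G\|\le2.4k\beta\le0.024$.

The model $\Sigma=\iota(I+G)$ has precision matrix $\Lambda(I+G)\Lambda$, where $\Lambda$ is diagonal and $1\le\Lambda_{ii}^2\le1/(1-g)$. Consequently $\|\Theta\|^2\le1+5g\le\beta'/\beta$, and

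$$\Sigma\in\mathcal G,\qquad\|\Sigma-I\|_F\le\|G\|_F/(1-g). \tag{13}$$

Given $A$, each reading has covariance $\Sigma_Y=A\Sigma A^\top+\sigma^2I$. Since $d=o(p)$, (F2) gives $\|\Sigma_Y/\bar p-I\|=o(1)$ whp. The sample covariance is a sufficient statistic, and we write it as

$$YY^\top/n=\Sigma_Y^{1/2}K\,\Sigma_Y^{1/2}.$$

Here $nK$ is a standard Wishart matrix with $n$ degrees of freedom, independent of $A$.

### C.1 The Case $d_*=d_1$

In this case $\rho\ge1$, so $n\ge p$ and $d^2=O(s\ell)$.

**Lemma 7.** *Let $\mathcal F\subset\mathcal G$ be finite, with $\|\Sigma-I\|_F^2\le\rho'\nu^2$ for all its members. Any estimator identifies a uniformly chosen member with probability at most*

$$o(1)+(1+\rho')^{d(d+1)/4}\,e^{o(d^2)}/|\mathcal F|.$$

*Proof.* Work in the Euclidean space of symmetric matrices, of dimension $N_0=d(d+1)/2$. Given $A$, the following statistic is sufficient:

$$
z=\frac{\sqrt{n/2}}{\bar p}\Big(\frac{YY^\top}n-AA^\top-\sigma^2I\Big)
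=\frac{\sqrt{n/2}}{\bar p}\Big(A(\Sigma-I)A^\top+\Sigma_Y^{1/2}(K-I)\Sigma_Y^{1/2}\Big).
$$

By (F3), whp the two summands have squared norms at most $(1+o(1))N_0\rho'$ and $(1+o(1))N_0$. Given a typical $A$, their inner product has mean zero and variance $O(N_0\rho')$. So whp $z$ lies in the centered ball of squared radius $(1+o(1))N_0(1+\rho')$. This ball has volume at most $(2\pi e(1+\rho'))^{N_0/2}e^{o(d^2)}$.

Next we bound the density of $\sqrt{n/2}(K-I)$ at its realized value. Its orthonormal coordinates are $\sqrt nK_{ij}$ for $j<i$, and $\sqrt{n/2}(K_{ii}-1)$.

Given the leading $(i-1)\times(i-1)$ submatrix $K_{<i}$, the vector $(\sqrt nK_{ij})_{j<i}$ is $\mathcal N(0,K_{<i})$. Its density at its realized value is

$$(2\pi)^{-(i-1)/2}(\det K_{<i})^{-1/2}e^{-\chi_i/2},$$

where the $\chi_i\sim\chi^2_{i-1}$ are independent. Given this vector as well, $nK_{ii}-\chi_i$ is $\chi^2_{n-i+1}$. So the diagonal coordinate has conditional density at most $C$.

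Whp $\|K-I\|=o(1)$ and $\sum_i\chi_i=(1+o(1))N_0$. The product of the conditional densities is then at most $(2\pi e)^{-N_0/2}e^{o(d^2)}$. The affine map to $z$ has Jacobian $e^{o(d^2)}$, so the same bound holds for $z$.

For fixed $A$, the decision regions are disjoint, or form a partition of unity for a randomized rule. Outside the exceptional events, the success probabilities of all members therefore sum to at most this density bound times the volume of the ball. Divide by $|\mathcal F|$. ∎

Take $2k$ disjoint groups of $\lfloor p/2k\rfloor$ vertices, with $k$ groups on each side. Join every pair of groups on opposite sides by a perfect matching. This produces

$$(\lfloor p/2k\rfloor!)^{k^2}=e^{(1-o(1))s\ell}$$

graphs of maximum degree $k$, each with $s'=(1-o(1))s$ edges. Along a further subsequence, $\log\rho/\ell\to\alpha\in[0,\alpha_0]$.

**Suppose $\alpha=0$.** Give every edge the weight $\beta'$. By (13), we may take $\rho'=(1+O(k\beta))\rho$. Assumption 1 then gives $\log(1+\rho')=(1+o(1))\log(1+\rho)$. Therefore

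$$\tfrac14d(d+1)\log(1+\rho')=\big((1-\varepsilon)^2+o(1)\big)s\ell,$$

and Lemma 7 shows that the success probability tends to zero.

**Suppose $\alpha>0$.** Now $d_1^2=(1+o(1))\,2s(1+2/\alpha)$. For small $\varepsilon$ and large $L$, the number of search measurements satisfies $N\ge(1+c)s$.

Fix $\eta\in(0,\alpha/2)$ and put $R=\nu p^\eta$. Condition (4) holds with $\mathcal H=\{E\}$. So, given the graph, Proposition 1 estimates $\Sigma$ within Frobenius distance $R$ whp.

For each graph, take a maximal $CR$-separated set of weight vectors in $[\beta',2\beta']^{s'}$. For large $C$, the corresponding covariance matrices are more than $2R$ apart. By a volume comparison, the set has at least $(c\beta\sqrt s/R)^{s'}$ elements. The resulting family satisfies

$$\log|\mathcal F|\ge(1+\alpha/2-\eta-o(1))\,s\ell,\qquad\rho'=O(\rho).$$

Any graph estimator can be followed by the estimator of Proposition 1, run on the estimated graph, and by rounding to the nearest member with that graph. This identifies the member of $\mathcal F$ whenever the graph is correct, up to probability $o(1)$. On the other hand,

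$$\tfrac14d(d+1)\log(1+\rho')\le\big((1-\varepsilon)^2(1+\alpha/2)+o(1)\big)s\ell.$$

For small $\eta$, Lemma 7 forces the probability of graph recovery to tend to zero.

### C.2 The Case $d_*=d_2$

Here $\rho$ is bounded, so $\beta'=(1+o(1))\beta$. Use the uniform prior on matchings $E$ with $\lfloor p/4\rfloor$ edges, and set $\Sigma=I+\beta'\mathrm{Adj}(E)$. These models lie in $\mathcal G$ by (13), applied with $G=-\beta'\mathrm{Adj}(E)$.

Maximum likelihood is Bayes optimal for this prior. It therefore suffices to show that, for each true matching, whp another matching has strictly larger likelihood.

**Stage I: the likelihood of a swap.** Let $A_i$ be the columns of $A$, and put

$$u_i=\sqrt{\bar p}\,\Sigma_Y^{-1/2}A_i,\qquad z_{ij}=\frac{\sqrt n}d\,A_i^\top(K-I)A_j,$$

$$\mu=\frac{\beta'd}\nu=(1-\varepsilon+o(1))(2+\sqrt2)\sqrt\ell.$$

Whp, uniformly in $i$ and $j$, we have $\|u_i-A_i\|=o(\sqrt d)$ and $A_i^\top A_j=d(\mathbf 1_{i=j}+o(1))$.

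Remove an edge $e=\{i',j'\}$ and add a pair $f=\{i,j\}$ of vertices that are unmatched in $E$. After whitening by $\Sigma_Y$, the new covariance is $I+\Psi$, where

$$\Psi=\frac{\beta'}{\bar p}\big(u_iu_j^\top+u_ju_i^\top-u_{i'}u_{j'}^\top-u_{j'}u_{i'}^\top\big).$$

This matrix has rank at most four, and $\|\Psi\|_F^2=(4+o(1))\mu^2/n=o(1)$. The log-likelihood ratio of the new matching to the true one is

$$\frac n2\big[\operatorname{tr}\Psi(I+\Psi)^{-1}-\log\det(I+\Psi)\big]+\frac n2\big\langle\Psi(I+\Psi)^{-1},K-I\big\rangle.$$

The first term equals $-(1+o(1))\mu^2$.

By (F1), whp $|x^\top(K-I)y|\le C\sqrt{\ell/n}\,\|x\|\|y\|$ holds simultaneously for any polynomial-size collection of vectors determined by $A$. Apply this to the $A_i$, the $u_i-A_i$, and the eigenvectors of each $\Psi$. Uniformly over swaps, the log-likelihood ratio is then

$$\mu\,(z_f-z_e-\mu)+o(\ell). \tag{14}$$

**Stage II: extreme scores.** By (F2) and (F3), whp $\|K-I\|_F^2=(1+o(1))d^2/n$ and $\sqrt\ell\,\|K-I\|=o(\|K-I\|_F)$. Since $A$ is independent of $K$, (F1) gives, uniformly in $j$ and $j'$,

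$$\frac n{d^2}\,A_j^\top(K-I)^2A_{j'}=\mathbf 1_{j=j'}+o(1).$$

Split the unmatched vertices into two halves. Condition on $K$, on the columns in one half, and on the column of one endpoint of each true edge.

The scores $z_f$ of pairs across the two halves then form a centered Gaussian family of size of order $p^2$. The scores $z_e$ of true edges form one of size of order $p$. In both families, variances are $1+o(1)$ and covariances are $o(1)$. By (F5), whp

$$\max_fz_f\ge(2-o(1))\sqrt\ell,\qquad\min_ez_e\le-(\sqrt2-o(1))\sqrt\ell.$$

For the corresponding swap, (14) is positive. ∎

## Appendix D. Useful Facts about Gaussian Vectors and Matrices

The underlying inequalities can be found in Boucheron et al. (2013) and Vershynin (2018). Below, $g$ and $g'$ are independent standard Gaussian vectors, $B$ is a standard Gaussian $h\times q$ matrix, and $J,\Lambda$ are fixed matrices.

**(F1)** For $x>0$,
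$$\mathbb P\big(|g^\top Jg-\operatorname{tr}J|>2\|J\|_F\sqrt x+2\|J\|x\big)\le2e^{-x}.$$
A 1-Lipschitz function of $g$ exceeds its mean by $x$, or falls below it by $x$, each with probability at most $e^{-x^2/2}$.

**(F2)** We have $\mathbb E\|B\|\le\sqrt h+\sqrt q$. Put $S=B\Lambda B^\top-(\operatorname{tr}\Lambda)I$. With probability at least $1-e^{-h}$,
$$\|S\|\le C\big(\sqrt h\,\|\Lambda\|_F+h\|\Lambda\|\big).$$
If $h\le d$, then with probability at least $1-e^{-d^2\ell^2}$,
$$\|S\|_F\le C\big(d\ell\,\|\Lambda\|_F+d^2\ell^2\|\Lambda\|\big).$$
Both follow by applying (F1) to $\langle J,S\rangle$, a centered quadratic form with matrix $J\otimes\Lambda$. For the first, $J$ ranges over a net of $e^{O(h)}$ rank-one matrices. For the second, it ranges over a $1/2$-net of the Frobenius unit sphere, of size at most $5^{h^2}$.

**(F3)** For symmetric $\Lambda$, we have $\mathbb E\|S\|_F^2=h(h+1)\|\Lambda\|_F^2$, and each off-diagonal entry of $S$ has variance $\|\Lambda\|_F^2$.

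Let $f=\|\mathcal PS\|_F$, where $\mathcal P$ is a linear map of bounded norm. Then $\|\nabla f\|\le C\|B\Lambda\|_F$, so the Gaussian Poincaré inequality gives $\operatorname{Var}f\le Ch\|\Lambda\|_F^2$. If $h\to\infty$ and $\mathbb Ef^2\ge ch^2\|\Lambda\|_F^2$, it follows that whp
$$f=(1+O(h^{-1/3}))\,(\mathbb Ef^2)^{1/2}.$$

**(F4)** In dimension $q$, a ball of radius $r$ has volume at most $(2\pi er^2/q)^{q/2}$. Hence $\mathbb P(\|g\|\le y\sqrt q)\le(\sqrt e\,y)^q$. By concentration, $\mathbb P(\|g\|\le\sqrt{q-1}-x)\le e^{-x^2/2}$.

The squared sine of the angle between $g$ and $g'$ has law $\mathrm{Beta}(\frac{q-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{q-1}2,1)$. So the sine is at most $y$ with probability at most $y^{q-1}$.

**(F5)** Consider $q\to\infty$ centered jointly Gaussian variables whose variances are $1+o(1)$ and whose covariances are $o(1)$, uniformly. Whp their maximum is at least $(1-o(1))\sqrt{2\log q}$. This follows from the Sudakov–Fernique inequality and Gaussian concentration.
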